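# A Short Proof of the Moment Expansions for Kernel Estimates of Weighted Functionals of a Bounded Density

Claude

*Autonomous unpublished manuscript*

Chen's bandwidth selectors for $\int\gamma(x)f^2(x)dx$ rest on expansions of the mean and variance of a kernel U-statistic. These expansions were stated without regularity conditions and derived formally. We give a short and complete proof for a bounded symmetric kernel with finite second moment and a bounded density $f$ with $\gamma f\in L^2$. A difference of squares reduces both variance terms to the smoothing of the single function $\gamma f$, which removes the double and triple integral expansions of the original variance calculation. The mean requires a standard condition on $f''$, such as square integrability. The variance requires mean square continuity of $\gamma$. This condition is automatic for $\gamma(x)=1$ and $\gamma(x)=x$, and for the Gaussian kernel it is necessary if the expansion is to hold for all bandwidth sequences tending to zero.

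## 1. Introduction

Let $f(x)=\sigma^{-1}f_0((x-\mu)/\sigma)$ be a density with location $\mu$ and scale $\sigma$. Whenever the integrals exist,

$$\int f^2=\frac1\sigma\int f_0^2,\qquad \int xf^2=\mu\int f^2+\int xf_0^2. \tag{1}$$

Inference on $\mu$ and $\sigma$ can therefore be based on the functionals $\int\gamma f^2$, as in Ahmad [1]. Chen [2] selected a bandwidth for estimating these functionals by minimizing an asymptotic mean square error. The main theorem of that paper [2, Theorem 1] supplies the required mean and variance.

The estimate is a U-statistic, and Hoeffding [3] expressed the variance of such a statistic through one summand and its conditional expectation. Hall and Marron [4] obtained mean square error expansions in the unweighted case $\gamma=1$; see also Wand and Jones [5]. Powell and Stoker [6] studied bandwidth choice for density-weighted averages, and Chacón and Tenreiro [7] compared exact and asymptotically optimal bandwidths for unweighted functionals. The closest argument to ours is that of Giné and Nickl [8]. For $\gamma=1$, they wrote the bias through the autocorrelation of $f$ and bounded both variance components by convolution estimates. Robins et al. [9] used kernel operators to compute the variance of statistics in which the two observations carry a product of weights.

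In [2], however, the two weights are added. The variance calculation there multiplies out the sums and expands two double integrals and a triple integral containing four products of weights. Pointwise remainders are integrated without justification. In this paper we split off the antisymmetric part of the weight instead. What remains of each variance component is a convolution of $\gamma f$, and one quantity controls both errors.

Section 2 states the theorem with explicit conditions and examines the condition on the weight. Section 3 gives examples, including two which show that both expansions can fail if no conditions are imposed. Section 4 compares the proof with earlier ones, and Section 5 concludes. The whole proof of the theorem is Appendix A.

## 2. Main Results

### 2.1. Mean and Variance

Let $X_1,\dots,X_n$, $n\ge2$, be independent with density $f$, and let $\gamma$ be a measurable real function. For a function $L$ and $h>0$, write $L_h(x)=h^{-1}L(x/h)$, $R(L)=\int L^2$, and $\mu_2(L)=\int u^2L(u)du$. All norms refer to Lebesgue measure. The estimate of $U=\int\gamma f^2$ is

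$$\widehat U=\frac1{n(n-1)}\sum_{i\ne j}\frac{\gamma(X_i)+\gamma(X_j)}2K_h(X_i-X_j). \tag{2}$$

We use two basic conditions.

**(C1)** $K$ is bounded and even, $\int K=1$, and $\int u^2|K(u)|du<\infty$.

**(C2)** $f$ is bounded and $q=\gamma f$ belongs to $L^2$.

The mean and the variance each need one more.

**(C3)** $f$ has a locally absolutely continuous derivative, and $q\in L^p$, $f''\in L^{p'}$ for some $p,p'\in[1,\infty]$ with $1/p+1/p'=1$.

**(C4)** $\gamma$ is mean square continuous, in the sense that

$$\Delta_h=E\left[(\gamma(X_1)-\gamma(X_2))^2\,|K_h(X_1-X_2)|\right]\longrightarrow0\quad\text{as }h\to0. \tag{3}$$

**Theorem 1.** *Assume (C1) and (C2). Under (C3), as $h\to0$,*

$$E(\widehat U)=U+\frac12E[\gamma(X_1)f''(X_1)]\,\mu_2(K)h^2+o(h^2). \tag{4}$$

*Under (C4), as $n\to\infty$ and $h\to0$ at any relative rate,*

$$\operatorname{Var}(\widehat U)=\frac4n\left\{\int\gamma^2f^3-U^2\right\}+\frac{2R(K)}{n^2h}\int\gamma^2f^2+o(n^{-1})+o(n^{-2}h^{-1}). \tag{5}$$

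These are the two conclusions of [2, Theorem 1]. Appendix A contains the proof.

*Remarks.* (1) The requirement $q\in L^2$ says only that the second constant in (5) is finite.

(2) Condition (C3) includes both customary settings: $f''$ square integrable ($p=2$), and $f''$ bounded with $E|\gamma(X_1)|<\infty$ ($p=1$). Formula (5) needs no smoothness of $f$.

### 2.2. The Condition on the Weight

Condition (C4) makes precise the replacement of $\gamma(y+uh)$ by $\gamma(y)$ under the integral sign in [2, equation (A.3)]. It is easy to check, and it allows discontinuous weights.

**Proposition 2.** *Under (C1) and (C2), condition (C4) holds in each of the following cases:*

*(i) $\gamma$ is uniformly continuous;*

*(ii) $\gamma^2f$ is the sum of an integrable function and a bounded function, in particular if $E\gamma^2(X_1)<\infty$.*

For the usual kernels no weaker condition will do.

**Proposition 3.** *Assume (C1) and (C2), and suppose that there are $C,\lambda>0$ such that*

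$$|K(u)|\le CK^2(u/\lambda)\quad\text{for all }u. \tag{6}$$

*Then (5) holds along all sequences $n\to\infty$, $h\to0$ if and only if (C4) holds.*

The Gaussian kernel satisfies (6) with $\lambda=\sqrt2$. Every bounded, compactly supported kernel that is bounded away from zero near the origin satisfies it with a large $\lambda$. The propositions are proved in Appendices B and C. Theorem 1 and Proposition 2(i) give the following result for the two weights in (1).

**Corollary 4.** *Let $\gamma(x)=1$ or $\gamma(x)=x$. Under (C1), formula (5) holds for every bounded density with $\int\gamma^2f^2<\infty$. If in addition $f$ has a locally absolutely continuous derivative and $f''\in L^2$, then (4) holds.*

## 3. Examples

### 3.1. Example 1

The simulations in [2] use Normal, mixed Normal, Cauchy, and Generalized Pareto (shape 1) densities. Each is bounded and $O(x^{-2})$ at infinity, so Corollary 4 gives (5) for both weights. This includes the Cauchy density with $\gamma(x)=x$, where $E|\gamma(X_1)|=\infty$. The corollary also gives (4), except for the Pareto density, which has a jump and so is not twice differentiable.

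### 3.2. Example 2

Smoothness and finiteness of the constants do not imply (5). Let $f$ and $K$ be standard Normal densities and let $\gamma(x)=e^{x^2/2}/(1+x^2)$. Then $q$ is a multiple of $(1+x^2)^{-1}$, so (C1)–(C3) hold. Since $\gamma>0$, the second moment of a summand in (2) is at least

$$\frac14\int\gamma^2f\,(K_h^2*f)=c_h\int\frac{1}{(1+x^2)^2}\exp\left(\frac{x^2}2-\frac{x^2}{2+h^2}\right)dx=\infty,$$

where $c_h>0$. By the first step of Appendix C, $\operatorname{Var}(\widehat U)=\infty$ for all $n$ and $h$.

### 3.3. Example 3

Smoothness and finiteness of the constants do not imply (4) either. Let $K$ be uniform on $[-1,1]$. Take a smooth function $0\le b\le1$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. With a normalizing constant $c$, put

$$f(x)=c\sum_{j\ge1}b\big(8^j(x-j)\big),\qquad \gamma(x)=\sum_{j\ge1}b\big(2\cdot8^j(x-j)\big).$$

Then $\gamma f''=0$, so (4) would give a bias of $o(h^2)$. But $U-E\widehat U=c\int\gamma\,(c-K_h*f)$ has a nonnegative integrand. For $j\ge2$ and $h=4\cdot8^{-j}$, we have $\gamma=1$ and $K_h*f\le c/2$ on the interval of length $h/4$ centered at $j$. Hence $U-E\widehat U\ge c^2h/8$ along this sequence.

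## 4. Discussion

The only earlier derivation of (4) and (5) for the estimate (2) with a general weight that we know is [2, Appendix A]. Both proofs use Hoeffding's variance formula. The earlier one then expands the second moment and the covariance separately, using pointwise continuity of $f$ and $\gamma$. To complete it, one must justify the passage to the limit in each of the resulting double and triple integrals.

Here those expansions are replaced by the identities

$$\frac{a+b}2=b+\frac{a-b}2,\qquad\left(\frac{a+b}2\right)^2=ab+\left(\frac{a-b}2\right)^2.$$

The terms $b$ and $ab$ lead to the same $L^2$ limit, applied once with $K$ and once with $K^2$. The two remaining terms are bounded by multiples of $\Delta_h$. No triple integral is evaluated and no Fourier analysis is needed. The last square is nonnegative and cannot cancel, which is why the same computation yields Proposition 3.

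Our contribution is this reduction and the sharp condition it reveals. For $\gamma=1$ the differences vanish, and the argument becomes the convolution calculation of Giné and Nickl [8], with limits in place of bounds. The proof of (4) is the classical Taylor argument, with the remainder written as a correlation in the manner of [8]. We claim no novelty for either of these parts.

## 5. Conclusion

Under (C1), (C2), and (C4), both terms of Chen's variance expansion follow from the $L^2$ convergence of kernel smoothings of $\gamma f$. For bounded densities with $\gamma f\in L^2$ and kernels satisfying (C1) and (6), this proof covers every weight for which the expansion holds along all sequences $n\to\infty$, $h\to0$. The mean expansion follows from Taylor's formula under (C1)–(C3).

## Appendices

## A. Proof for Theorem 1

We use two textbook facts about convolution [10, Section 8.2].

**(F1)** If $L\in L^1$ and $g\in L^r$ with $1\le r<\infty$, then $\|L_h*g\|_r\le\|L\|_1\|g\|_r$, and $L_h*g\to(\int L)g$ in $L^r$ as $h\to0$.

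**(F2)** If $v\in L^p$ and $w\in L^{p'}$ with conjugate exponents in $[1,\infty]$, then $t\mapsto\int v(x)w(x+t)dx$ is continuous and bounded by $\|v\|_p\|w\|_{p'}$.

Write $\gamma_i=\gamma(X_i)$, $k=K_h(X_1-X_2)$, and

$$H=\frac{\gamma_1+\gamma_2}2\,k,\qquad D=\frac{\gamma_1-\gamma_2}2\,k.$$

Since $E|\gamma_ik|\le\|K\|_1\|q\|_2\|f\|_2$, both variables are integrable and $EH$ is bounded in $h$.

*Mean.* By symmetry, $E\widehat U=E(\gamma_1k)=\int q(x)\int K(u)f(x+hu)\,du\,dx$. Apply Taylor's formula with integral remainder in the inner integral. The linear term vanishes because $K$ is even, so

$$E\widehat U-U=h^2\int u^2K(u)\int_0^1(1-s)\,\psi(shu)\,ds\,du,\qquad \psi(t)=\int q(x)f''(x+t)dx. \tag{A.1}$$

Fubini's theorem applies by (F2) for $|q|$ and $|f''|$. By (F2) again, $\psi$ is bounded and continuous. The double integral therefore tends to $\frac12\mu_2(K)\psi(0)$ by dominated convergence, which is (4).

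*Variance.* We have $H=\gamma_2k+D$, $H^2=\gamma_1\gamma_2k^2+D^2$, and $hK_h^2=(K^2)_h$. Hence

$$\begin{aligned}E(H\mid X_1)&=(K_h*q)(X_1)+E(D\mid X_1),\\ hEH^2&=\int q\,\big((K^2)_h*q\big)+hED^2.\end{aligned} \tag{A.2}$$

Both terms involving $D$ are negligible by (C4). Indeed, the conditional Cauchy–Schwarz inequality with $E(|k|\mid X_1)\le\|K\|_1\|f\|_\infty$, and the bound $h|k|\le\|K\|_\infty$, give respectively

$$E\big[\{E(D\mid X_1)\}^2\big]\le\tfrac14\|K\|_1\|f\|_\infty\Delta_h,\qquad hED^2\le\tfrac14\|K\|_\infty\Delta_h.$$

Now apply (F1) to $q\in L^2$, with $L=K$ and $L=K^2$. Since $f$ is bounded, (A.2) shows that $E(H\mid X_1)\to q(X_1)$ in mean square and that $hEH^2\to R(K)R(q)$. Thus

$$\operatorname{Var}E(H\mid X_1)\to\int\gamma^2f^3-U^2,\qquad h\operatorname{Var}H\to R(K)\int\gamma^2f^2. \tag{A.3}$$

Finally, $\widehat U$ is the average of $\binom n2$ copies of $H$. Each copy shares exactly one observation with $2(n-2)$ others and is independent of each of the rest. Conditioning on the shared observation shows that two overlapping copies have covariance $\operatorname{Var}E(H\mid X_1)$. This gives Hoeffding's formula [3]:

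$$\operatorname{Var}(\widehat U)=\frac{4(n-2)}{n(n-1)}\operatorname{Var}E(H\mid X_1)+\frac2{n(n-1)}\operatorname{Var}H. \tag{A.4}$$

The quantities in (A.3) do not depend on $n$, so substituting them into (A.4) proves (5). ∎

## B. Proof for Proposition 2

(i) The modulus of continuity $\omega$ of $\gamma$ tends to zero at the origin and grows at most linearly. The density of $X_1-X_2$ is at most $\|f\|_\infty$. By dominated convergence,

$$\Delta_h\le\|f\|_\infty\int\omega^2(h|u|)\,|K(u)|\,du\to0.$$

(ii) Let $\gamma^2f=v+w$ with $v\in L^1$ and $w\in L^\infty$. Expanding the square in (3) and using the symmetry of $K$ gives

$$\tfrac12\Delta_h=\int f\,(|K|_h*v)+\int w\,(|K|_h*f)-\int q\,(|K|_h*q).$$

Apply (F1) with $r=1$ to the first two terms and with $r=2$ to the third. The limit is $\|K\|_1\int(fv+wf-q^2)=0$. ∎

## C. Proof for Proposition 3

We first show that $\operatorname{Var}(\widehat U)<\infty$ implies $EH^2<\infty$. Put $g(X_1)=E(H\mid X_1)$. Up to additive constants,

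$$E(\widehat U\mid X_1)=\frac2n\,g(X_1),\qquad\binom n2E(\widehat U\mid X_1,X_2)=H+(n-2)\{g(X_1)+g(X_2)\}.$$

If $\widehat U$ is square integrable, then so is $g(X_1)$ by the first identity, and so is $H$ by the second.

Suppose now that (5) holds, and take $n=\lceil h^{-1/2}\rceil$. Then $nh\to0$, so (5) gives $\frac12n^2h\operatorname{Var}(\widehat U)\to R(K)R(q)$. For small $h$ the variance is finite, so (A.4) applies. Together with (F1) and the second identity in (A.2), which does not use (C4), it yields

$$\tfrac12n^2h\operatorname{Var}(\widehat U)\ge h\operatorname{Var}H=R(K)R(q)+hED^2+o(1).$$

It follows that

$$\delta_h:=E\big[(\gamma_1-\gamma_2)^2(K^2)_h(X_1-X_2)\big]=4hED^2\to0.$$

By (6), $|K_h|\le C\lambda(K^2)_{\lambda h}$. Hence $\Delta_h\le C\lambda\,\delta_{\lambda h}\to0$, which is (C4). The converse is part of Theorem 1. ∎
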